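# On Optimal Hilbert Spaces for Modal Decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The modal decomposition of two random variables is the singular value decomposition of their conditional expectation operator, taken between Hilbert spaces weighted by the marginals. This weighting is known to minimize the largest singular value. We ask which weighting minimizes the $k$th. Up to a universal constant, that minimum is the error of the best $k$ features for predicting an arbitrary binary label. We first characterize the weightings that minimize power sums of the singular values. Their values form a family of additive dependence measures that runs from the Gács–Körner common information, through order-2 Rényi mutual information, to the logarithm of the rank. We then solve the problem up to a constant factor for $n$ i.i.d. pairs and $k=\lceil e^{nR}\rceil$, obtaining a single-letter exponent and the exact polynomial prefactor. In particular, the classical modal features can be exponentially worse than optimal, and they are so for every biased binary input with maximal correlation strictly between 0 and 1.**

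## I. Introduction

Hirschfeld [2] expanded a bivariate distribution in pairs of functions that are orthonormal under its marginals. The first nontrivial coefficient is the maximal correlation [3]. Witsenhausen [4] showed that it tensorizes, and that it equals one exactly when the variables have a nontrivial common part in the sense of Gács and Körner [5]. The full spectrum has since been used in converse theorems [6], in estimation and privacy [7], and in feature extraction [8]. Later work treats its estimation from samples [1], [9] and quantized features of product distributions [10]. These works build the decomposition on inner products defined by the marginals. Makur, Wornell, and Zheng [1, Theorem 2] gave a reason for this convention: among all weightings of the input space, the marginal is the unique minimizer of the operator norm. That argument concerns only the trivial mode, whereas the quality of a $k$-mode approximation is governed by the first singular value that is discarded.

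This paper studies the minimum of that singular value over all weightings. After defining it in section I-A and giving it an operational meaning in section I-B, we make two contributions. In section II, we characterize a one-parameter family of optimal Hilbert spaces and derive non-asymptotic bounds from it. In section III, we find the exact order of the minimum for memoryless pairs, and determine when the classical features attain it.

The closest earlier results are special cases. Optimizing weights for the operator norm is the subject of Grothendieck's factorization theorems [11], [12], and the optimized norm is multiplicative under Kronecker products [13]. Optimizing them for the Frobenius norm gives the order-2 mutual informations of Sibson [14] and of Lapidoth and Pfister [15] (see also [16]). When $X=Y$, our problem reduces to lossless source coding, whose exact asymptotics are classical [17]. We know of no earlier determination of even the exponent for a general pair. As for technique, our optimality condition resembles Lewis's change of density [18]. Related trace functionals are minimized over diagonal matrices in the theory of quantum coherence [19], and additivity is derived from optimality conditions in [20].

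### A. Modal Decompositions under Reference Distributions

Let $X$ and $Y$ have finite alphabets and strictly positive marginals. Let $\mathbf P\in\mathbb R^{|\mathcal Y|\times|\mathcal X|}$ be the matrix of $P_{X,Y}$, and let $r$ be its rank. Logarithms are natural, and $\mathbf D(v)$ is the diagonal matrix with diagonal $v$.

A *reference* is a pair $Q=(Q_X,Q_Y)$ of strictly positive distributions on $\mathcal X$ and $\mathcal Y$. It defines a matrix and a singular value decomposition (SVD):

$$\mathbf B_Q\triangleq \mathbf D(Q_Y)^{-1/2}\,\mathbf P\,\mathbf D(Q_X)^{-1/2}=\sum_{i=0}^{r-1}\sigma_i(Q)\,\phi_i\psi_i^{\mathrm T}. \tag{1}$$

Here $\sigma_0(Q)\ge\dots\ge\sigma_{r-1}(Q)>0$, and $\sigma_i(Q)\triangleq0$ for $i\ge r$. The *modes* $f_i\triangleq\psi_i/\sqrt{Q_X}$ and $g_i\triangleq\phi_i/\sqrt{Q_Y}$ are orthonormal in $\mathcal L^2(Q_X)$ and $\mathcal L^2(Q_Y)$. Under the true distribution,

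$$\mathbb E[f_i(X)g_j(Y)]=\sigma_i(Q)\,\mathbb 1_{i=j}. \tag{2}$$

The classical reference $Q^*=(P_X,P_Y)$ gives the *divergence transition matrix* (DTM), whose spectral norm is one [1]. We mark its singular values, singular vectors, and modes with a star.

We treat two problems together, indexed by the number $\nu\in\{1,2\}$ of Hilbert spaces that may be chosen.

- The class $\mathcal Q_1$ consists of references with $Q_Y=P_Y$. Then (1) is the SVD of $\mathbb E[\,\cdot\,|Y]:\mathcal L^2(Q_X)\to\mathcal L^2(P_Y)$, which is the setting of [1, Theorem 2].
- The class $\mathcal Q_2$ consists of all references.

Suppressing $\nu$ from the notation, our object of study is

$$d_k(X;Y)\triangleq\inf_{Q\in\mathcal Q_\nu}\sigma_k(Q). \tag{3}$$

Constant functions and the choice $Q^*$ show that $d_0=1$.

The *common part* $W$ is the connected component containing $(X,Y)$ in the bipartite support graph of $P_{X,Y}$. Its entropy $H(W)$ is the Gács–Körner common information. Write $p_j\triangleq\mathbb P(W=j)$. Every $\mathbf B_Q$ is block diagonal with one block per component, and we choose its SVD block by block. By the Perron–Frobenius theorem, the largest singular value of each block is simple within that block, and its singular vectors are strictly positive there. We call these modes *leading* and all others *secondary*.

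The pair $(X,Y)$ is *resolvable* if it has no secondary modes. Equivalently, $X$ and $Y$ are independent given $W$, or $I(X;Y)=H(W)$.

### B. Motivation: Features for Binary Labels

Suppose that $k$ features of $Y$ must be fixed before a label $h(X)$ is revealed, and that the label will be predicted linearly from them. If $h$ ranges over the unit ball of $\mathcal L^2(P_X)$, then $g_0^*,\dots,g_{k-1}^*$ are minimax optimal. That ball, however, contains labels that are very large on rare symbols. For classification, the relevant quantity is

$$e_k\triangleq\inf_{\dim\mathcal G\le k}\ \max_{h:\mathcal X\to\{\pm1\}}\ \min_{g\in\mathcal G}\big\|\mathbb E[h(X)|Y]-g\big\|_{P_Y}\qquad(\nu=1), \tag{4}$$

where $\mathcal G$ ranges over subspaces of $\mathcal L^2(P_Y)$. Its square is the worst-case excess mean squared error over the Bayes predictor. Its symmetric counterpart is

$$e_k\triangleq\inf_{\operatorname{rank}\mathbf L\le k}\|\mathbf P-\mathbf L\|_{\infty\to1}\qquad(\nu=2). \tag{5}$$

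Within a factor of four, (5) is the best rank-$k$ error in the cut norm [21], that is, the largest error in the probability of a rectangle.

**Proposition 1 (Operational Meaning).** *For both values of $\nu$, we have $e_k\le d_k\le2e_k$. Keeping the first $k$ modes of any $Q\in\mathcal Q_\nu$ gives error at most $\sigma_k(Q)$ in (4) or (5), respectively.*

*Proof.* Let $\mathbf T\triangleq\mathbf D(P_Y)^{-1/2}\mathbf P$. Orthogonal projection shows that (4) equals $\inf_{\operatorname{rank}\mathbf L\le k}\|\mathbf T-\mathbf L\|_{\infty\to2}$. For every real matrix $\mathbf A$, with $\|\cdot\|_{\mathrm s}$ the spectral norm,

$$\|\mathbf A\|_{\infty\to2}\le\inf_{Q_X}\|\mathbf A\mathbf D(Q_X)^{-1/2}\|_{\mathrm s}\le\sqrt{\pi/2}\,\|\mathbf A\|_{\infty\to2}, \tag{6}$$

$$\|\mathbf A\|_{\infty\to1}\le\inf_{Q}\|\mathbf D(Q_Y)^{-1/2}\mathbf A\mathbf D(Q_X)^{-1/2}\|_{\mathrm s}\le1.79\,\|\mathbf A\|_{\infty\to1}. \tag{7}$$

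The left inequalities hold because sign functions have norm one under every distribution. The right inequalities are the factorization forms of the little Grothendieck theorem and of Grothendieck's theorem [11], [12]. Apply them to $\mathbf T-\mathbf L$ and $\mathbf P-\mathbf L$, and exchange the infima over $\mathbf L$ and $Q$. For fixed $Q$, the infimum over $\mathbf L$ is $\sigma_k(Q)$, attained by truncating (1). ∎

## II. Characterization of Optimal Hilbert Spaces

We approach (3) through power sums of the singular values. Section II-A solves the resulting optimization problem, and section II-B converts its solution into bounds on $d_k$.

### A. Balanced References

For $s>0$, define

$$\Phi(s,Q)\triangleq s\log\sum_{i<r}\sigma_i(Q)^{1/s},\qquad C_s(X;Y)\triangleq\frac1s\inf_{Q\in\mathcal Q_\nu}\Phi(s,Q). \tag{8}$$

The *weights* of $(s,Q)$ are the probabilities $w_i\propto\sigma_i(Q)^{1/s}$ for $i<r$. We call $Q\in\mathcal Q_\nu$ *$s$-balanced* if

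$$\sum_i w_if_i(x)^2=1\ \ \forall x,\qquad\text{and, when }\nu=2,\qquad\sum_i w_ig_i(y)^2=1\ \ \forall y. \tag{9}$$

These sums do not depend on the choice of SVD. Geometrically, (9) says that the embedding $x\mapsto(\sqrt{w_i}f_i(x))_i$ lies on the unit sphere.

**Theorem 2 (Characterization of Minimizers).** *The following hold:*

1) *The infimum in (8) is attained, and its minimizers are exactly the $s$-balanced references. They all have the same weights $w$.*
2) *The function $s\mapsto sC_s$ is convex and continuously differentiable, with derivative $R(s)\triangleq H(w)$.*

*Proof.* We have $\Phi(s,Q)\ge\log\sigma_0(Q)$ and $\Phi(s,Q^*)\le s\log r$. If any entry of $Q$ tends to zero, then some entry of $\mathbf B_Q$ diverges. Hence minimizers exist, and they lie in a compact set of strictly positive references when $s$ is bounded.

The rank of $\mathbf B_Q$ is constant, so its nonzero singular values are locally bounded away from zero. Therefore $\operatorname{tr}(\mathbf B_Q^{\mathrm T}\mathbf B_Q)^{1/(2s)}$ is smooth in $Q$, and

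$$\frac{\partial\Phi}{\partial Q_X(x)}=-\frac12\sum_iw_if_i(x)^2.$$

At a minimizer, this sum is constant in $x$. The constant is one because each $f_i$ has unit norm under $Q_X$. The same argument applies to $Q_Y$ when $\nu=2$. Thus minimizers are balanced.

Conversely, let $Q$ be $s$-balanced and let $Q'\in\mathcal Q_\nu$. Fix $j<r$, and let $\mathbf F$ and $\mathbf G$ have columns $\sqrt{Q'_X}f_i$ and $\sqrt{Q'_Y}g_i$ for $i\le j$. By (2), $\mathbf G^{\mathrm T}\mathbf B_{Q'}\mathbf F$ is diagonal with entries $\sigma_i(Q)$. Take determinants, using QR factorizations of $\mathbf F$ and $\mathbf G$, singular value interlacing, and Hadamard's inequality. This gives

$$\prod_{i\le j}\sigma_i(Q)\le\prod_{i\le j}\sigma_i(Q')\,\|f_i\|_{Q'_X}\|g_i\|_{Q'_Y}. \tag{10}$$

By Jensen's inequality and (9),

$$\sum_iw_i\log\|f_i\|^2_{Q'_X}\le\log\sum_xQ'_X(x)\sum_iw_if_i(x)^2=0.$$

The same bound holds for the $g_i$, trivially so when $\nu=1$. Multiply the logarithm of (10) by $w_j-w_{j+1}\ge0$, where $w_r=0$, and sum over $j$. We obtain

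$$\sum_iw_i\log\sigma_i(Q)\le\sum_iw_i\log\sigma_i(Q'). \tag{11}$$

If $w'$ denotes the weights of $(t,Q')$ and $D$ denotes relative entropy, then direct substitution yields

$$\Phi(t,Q')=\sum_iw_i\log\sigma_i(Q')+tH(w)+tD(w\|w'). \tag{12}$$

Combining (11) and (12) gives, for all $t>0$,

$$\Phi(t,Q')\ge\Phi(s,Q)+(t-s)H(w)+tD(w\|w'). \tag{13}$$

At $t=s$, this shows that $Q$ is a minimizer and that every minimizer has weights $w$. Minimizing (13) over $Q'$ shows that $t\mapsto tC_t$ has a supporting line of slope $H(w)$ at each $s$, so it is convex. By compactness and continuity of $\Phi$, limits of minimizers are minimizers. Hence $w$, and with it the slope, is continuous in $s$. ∎

Inequality (11) extends the minimality assertion of [1, Theorem 2], which corresponds to the weights $(1,0,\dots,0)$ and the constant mode $f_0^*$. The next theorem identifies $C_s$ as a measure of dependence.

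**Theorem 3 (Properties of $C_s$).** *The following hold:*

1) *If $U-X-Y-V$ is a Markov chain, then $C_s(U;V)\le C_s(X;Y)$.*
2) *For independent pairs, $C_s(X_1X_2;Y_1Y_2)=C_s(X_1;Y_1)+C_s(X_2;Y_2)$.*
3) *For a resolvable pair, $C_s$ is the Rényi entropy $H_\alpha(W)$ of order $\alpha=\nu/(\nu+2s)$.*
4) *For every pair, both $C_s$ and $R(s)$ tend to $H(W)$ as $s\downarrow0$, and to $\log r$ as $s\to\infty$.*

*Proof.* For part 1, pass $Q_X$ and $Q_Y$ through the channels $P_{U|X}$ and $P_{V|Y}$. This produces a reference of the same class for $(U,V)$. Its matrix (1) is $\mathbf B_Q$ multiplied on the left by the DTM of $Q_YP_{V|Y}$, and on the right by the transposed DTM of $Q_XP_{U|X}$. Both factors have norm one, so no singular value increases.

For part 2, singular values, modes, and weights all multiply under products of references. A product of balanced references is therefore balanced, and Theorem 2 applies.

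For part 3, let $q_j\propto p_j^\alpha$. Multiply $P_X$ by $q_j/p_j$ on component $j$, and do the same to $P_Y$ if $\nu=2$. For any pair, the resulting reference satisfies

$$\mathbf B_Q=\bigoplus_j(p_j/q_j)^{\nu/2}\,\mathbf B_j, \tag{14}$$

where $\mathbf B_j$ is the DTM of $(X,Y)$ given $W=j$. If the pair is resolvable, the singular values are $(p_j/q_j)^{\nu/2}$ and the weights are $q_j$. The mode $f_j$ is $q_j^{-1/2}$ times the indicator of component $j$, and so is $g_j$ when $\nu=2$. Thus $Q$ is balanced, and evaluating (8) gives $H_\alpha(W)$.

For part 4, let $\rho<1$ be the largest secondary singular value of the DTM, or zero if there is none. Part 1 with $U=V=W$, part 3, and (14) give

$$H_\alpha(W)\le C_s\le H_\alpha(W)+\log(1+r\rho^{1/s}).$$

This proves the limit at zero. Next, let $\tau$ be the least positive singular value of $\mathbf P$. Since all entries of a reference are at most one, $\sigma_{r-1}(Q)\ge\tau$. Hence $\log r+s^{-1}\log\tau\le C_s\le\log r$, which proves the limit at infinity. The derivative of the convex function $sC_s$ has the same two limits. ∎

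At $s=1/2$, definition (8) minimizes the order-2 Rényi divergence $D_2(P_{X,Y}\|Q_XQ_Y)$. So $C_{1/2}$ is the information of [14] when $\nu=1$, and that of [15] when $\nu=2$. In the first case, the balanced reference is explicit: $Q_X(x)\propto\mathbb E[P_{X|Y}(x|Y)^2]^{1/2}$.

### B. Non-Asymptotic Bounds

The following lemma uses the modes of one reference to bound the singular values of all other references.

**Lemma 4 (Converse Bound).** *Fix $Q\in\mathcal Q_\nu$ and numbers $a_i\ge0$. Suppose that $\sum_ia_if_i^2\le1$ everywhere and, if $\nu=2$, that $\sum_ia_ig_i^2\le1$ everywhere. Then $d_k^{2/\nu}$ is at least the sum of the numbers $a_i\sigma_i(Q)^{2/\nu}$ after the $k$ largest are deleted.*

*Proof.* Fix $Q'\in\mathcal Q_\nu$. Write $\mathbf B_{Q'}=\mathbf L+\mathbf E$ with $\operatorname{rank}\mathbf L\le k$ and $\|\mathbf E\|_{\mathrm s}=\sigma_k(Q')$. Let $\mathbf F$ and $\mathbf G$ have columns $\sqrt{a_iQ'_X}f_i$ and $\sqrt{a_iQ'_Y}g_i$. The hypothesis bounds the Frobenius norm of $\mathbf F$ by one, and also that of $\mathbf G$ if $\nu=2$.

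If $\nu=1$, then $\mathbf B_{Q'}\mathbf F$ has orthogonal columns $\sqrt{a_i}\,\sigma_i(Q)\phi_i$. Its Frobenius distance from $\mathbf L\mathbf F$ is at most $\sigma_k(Q')$.

If $\nu=2$, then $\mathbf G^{\mathrm T}\mathbf B_{Q'}\mathbf F$ is diagonal with entries $a_i\sigma_i(Q)$. Its nuclear norm distance from $\mathbf G^{\mathrm T}\mathbf L\mathbf F$ is at most $\|\mathbf G\|_{\mathrm F}\|\mathbf E\|_{\mathrm s}\|\mathbf F\|_{\mathrm F}\le\sigma_k(Q')$.

In both cases, the claim follows from the Eckart–Young–Mirsky theorem. ∎

**Theorem 5 (Decay of Optimal Singular Values).** *Let $\ell=\lceil\log_2(2r)\rceil$. For every pair $(X,Y)$ and every $s>0$,*

$$(8\ell)^{-s-\nu/2}\,e^{sC_s}\le\max_{k\ge0}\,(k+1)^sd_k\le e^{sC_s}.$$

*Proof.* Let $Q$ be $s$-balanced, so that

$$\sigma_i(Q)=(e^{C_s}w_i)^s. \tag{15}$$

The upper bound follows from $w_k\le1/(k+1)$.

For the lower bound, the weights not exceeding $2^{-\ell}$ have total mass at most $1/2$. Hence one of the classes $\{i:2^{-j}<w_i\le2^{1-j}\}$, $1\le j\le\ell$, has mass at least $1/(2\ell)$. If this class has $m$ members, each has weight at least $1/(4\ell m)$. Apply Lemma 4 with $k=\lfloor m/2\rfloor$, taking $a_i=w_i$ on the class and zero elsewhere:

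$$d_k^{2/\nu}\ge\frac1{8\ell}\left(\frac{e^{C_s}}{4\ell m}\right)^{2s/\nu}.$$

Since $m\le2(k+1)$, the result follows. ∎

Thus $C_s$ determines the best constant in a bound of order $k^{-s}$, up to a power of the logarithm of the rank.

## III. Error Exponent Analysis

Let $(X^n,Y^n)$ consist of $n$ i.i.d. copies of $(X,Y)$, and let $k=\lceil e^{nR}\rceil$ for a fixed $R>0$. The infimum defining $d_k(X^n;Y^n)$ ranges over all references in $\mathcal Q_\nu$ on the product alphabets, including those without product structure. Define

$$E(R)\triangleq\sup_{s>0}s\,\big(R-C_s(X;Y)\big).$$

By Theorems 2 and 3, every $R\in(H(W),\log r)$ equals $R(s)$ for some $s>0$. This $s$ attains the supremum. For an $s$-balanced $Q$, (12) then gives

$$E(R)=s(R-C_s)=-\sum_iw_i\log\sigma_i(Q). \tag{16}$$

The function $E$ is positive on this interval because $C_s\to H(W)$ as $s\downarrow0$. It is strictly increasing there because the supremum is attained at a positive $s$. Constants below may depend on $P_{X,Y}$ and $R$, but not on $n$.

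### A. Exact Order of the Optimal Error

**Theorem 6 (Exact Asymptotics).** *For $\nu\in\{1,2\}$, the following hold as $n\to\infty$:*

1) *If $R<H(W)$, then $d_k(X^n;Y^n)\to1$. If $R\ge\log r$, then $d_k(X^n;Y^n)=0$.*
2) *If $H(W)<R<\log r$ and $R(s)=R$, then*

$$d_k(X^n;Y^n)=\begin{cases}\Theta\big(n^{-s/2}\,e^{-nE(R)}\big),&I(X;Y)>H(W),\\[3pt] \Theta\big(n^{-s/2-\nu/4}\,e^{-nE(R)}\big),&I(X;Y)=H(W).\end{cases}$$

*In the first case of part 2, the order is attained by $Q^{\otimes n}$ for any $s$-balanced $Q$.*

*Proof.* For part 1, use the classical reference. Products of its leading modes are the normalized indicators of the values of $W^n$, and have singular value one. Apply Lemma 4, taking the $a_i$ to be the probabilities of those values and zero on all other modes. It shows that $d_k^{2/\nu}$ is at least the mass of $W^n$ outside its $k$ most likely values. For $R<H(W)$, this mass tends to one by the law of large numbers, while $d_k\le d_0=1$. For $R\ge\log r$, we have $k\ge\operatorname{rank}\mathbf P^{\otimes n}$.

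For part 2, we use the Berry–Esseen theorem in the following form. If a sum of independent, uniformly bounded variables has variance $V$, then its distribution function is uniformly within $O(V^{-1/2})$ of the Gaussian one with the same mean and variance.

Fix an $s$-balanced $Q$. The modes of $Q^{\otimes n}$ are indexed by sequences $\mathbf i=(i_1,\dots,i_n)$, and $w_{\mathbf i},\sigma_{\mathbf i},f_{\mathbf i},g_{\mathbf i}$ denote the corresponding products. Set

$$S(\mathbf i)\triangleq-\log w_{\mathbf i},\qquad u\triangleq\log(k\sqrt n),\qquad\lambda\triangleq e^{s(nC_s-u)}.$$

By (15) and (16),

$$\sigma_{\mathbf i}=\lambda\,e^{-s(S(\mathbf i)-u)},\qquad\lambda=\Theta\big(n^{-s/2}e^{-nE(R)}\big). \tag{17}$$

Draw $\mathbf i$ from $w^{\otimes n}$. Then $S$ has mean $nR$. Its variance is $\Theta(n)$, because $H(w)<\log r$ means that $w$ is not uniform. Also, $u-nR=O(\log n)$. Berry–Esseen therefore gives a constant $L$ such that, for large $n$,

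$$\sup_z\mathbb P(z\le S\le z+1)=O(n^{-1/2}),\qquad\mathbb P(u\le S\le u+L)\ge3n^{-1/2}. \tag{18}$$

*Upper bound.* Summing over unit intervals, as in [22, Lemma 47], gives

$$|\{\mathbf i:S(\mathbf i)\le u-b\}|=\mathbb E\big[e^S\mathbb 1_{S\le u-b}\big]=O(e^{-b}k).$$

Fix a constant $b$ for which this count is at most $k$. Then (17) yields $\sigma_k(Q^{\otimes n})\le e^{sb}\lambda$.

*Lower bound when $I(X;Y)>H(W)$.* In this case secondary modes exist. Let $2\delta>0$ be their total weight. Let $J$ be the set of sequences that satisfy $u\le S\le u+L$ and have at least $\delta n$ secondary entries. By (18) and Hoeffding's inequality, $\mathbb P(J)\ge2n^{-1/2}$ for large $n$. Each member of $J$ has probability at most $e^{-u}$, so $|J|\ge2k$.

We claim that there is a constant $A$ such that

$$\sum_{\mathbf i\in J}w_{\mathbf i}f_{\mathbf i}(x^n)^2\le\frac A{\sqrt n}\qquad\text{for every }x^n. \tag{19}$$

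By (9), $\pi_x(i)\triangleq w_if_i(x)^2$ is a probability distribution on modes for each $x$. The left side of (19) is the probability of $J$ under $\pi_{x_1}\otimes\dots\otimes\pi_{x_n}$.

Call $x$ *active* if $\pi_x$ gives positive mass to a secondary mode. In that case it also gives positive mass to the leading mode of the same block, whose weight is strictly larger. Hence $-\log w_i$ has positive variance under $\pi_x$.

If $x^n$ has fewer than $\delta n$ active letters, then $J$ has probability zero. Otherwise $S$ has variance $\Omega(n)$, uniformly in $x^n$ because $\mathcal X$ is finite. Berry–Esseen then bounds the probability of any interval of length $L$ by $O(n^{-1/2})$. This proves (19). When $\nu=2$, the same argument applies to the $g_{\mathbf i}$, and we enlarge $A$ to cover both.

We may now apply Lemma 4 with $a_{\mathbf i}=\sqrt n\,w_{\mathbf i}/A$ on $J$ and zero elsewhere. On $J$, we have $a_{\mathbf i}\ge e^{-L}/(Ak)$ and $\sigma_{\mathbf i}\ge e^{-sL}\lambda$. At least $k$ terms survive the deletion, so

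$$d_k^{2/\nu}\ge A^{-1}e^{-L}\,(e^{-sL}\lambda)^{2/\nu}.$$

Thus $d_k=\Theta(\lambda)$.

*The resolvable case.* By (18), at least $3k$ sequences satisfy $u\le S\le u+L$. Each has weight at least $e^{-L}/(k\sqrt n)$. Lemma 4 with $a_{\mathbf i}=w_{\mathbf i}$ gives $d_k^{2/\nu}=\Omega(\lambda^{2/\nu}n^{-1/2})$.

For the matching upper bound, take $Q$ to be the balanced reference in (14). Its modes correspond to the values of $W$, and $p_j=w_j\sigma_j(Q)^{2/\nu}$. The set $\mathcal A=\{S\le u-b\}$ has at most $k$ elements. By (17), (18), and a geometric sum,

$$\varepsilon\triangleq\mathbb P(W^n\notin\mathcal A)=\lambda^{2/\nu}\,\mathbb E\big[e^{-2s(S-u)/\nu}\,\mathbb 1_{S>u-b}\big]=O(\lambda^{2/\nu}n^{-1/2}),$$

where the expectation is under $w^{\otimes n}$. Now reweight the components of $(X^n,Y^n)$ as in (14), using the distribution

$$(1-\eta)P_{W^n|W^n\notin\mathcal A}+\eta P_{W^n}.$$

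Each component contributes one singular value. Those outside $\mathcal A$ are at most $(\varepsilon/(1-\eta))^{\nu/2}$. Letting $\eta\downarrow0$ gives $d_k^{2/\nu}\le\varepsilon$. ∎

By Proposition 1, Theorem 6 also gives the exact order of the best feature error (4), and of the best rank-$k$ approximation of $\mathbf P^{\otimes n}$ in the cut norm. The prefactor shows, in addition, that the solution $s$ of $R(s)=R$ is unique.

For $X=Y$ and $\nu=2$, the theorem recovers the error probability of lossless source coding [17]. Any dependence beyond the common part changes the form of the prefactor. This parallels the distinction between singular and nonsingular channels in coding theory [23].

### B. Performance of the Classical Features

We finally compare the optimal features with the classical ones under the operational criterion (4). Let $\nu=1$. Let $e_k^*$ be the error in (4) for $(X^n,Y^n)$ when $\mathcal G$ is spanned by $k$ dominant classical modes, with ties broken arbitrarily. Comparing singular values is not enough here, because $\sigma_k^*$ is only an upper bound on $e_k^*$.

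**Theorem 7 (Optimality Criterion).** *Suppose that $r=|\mathcal X|\ge2$, $\sigma_1^*<1$, and $0<R<\log r$. Choose $t>0$ so that the distribution $\gamma_i\propto(\sigma_i^*)^{1/t}$ has entropy $R$. If*

$$\sum_i\gamma_if_i^*(x)^2=1\quad\text{for all }x, \tag{20}$$

*then $e_k^*=\Theta(e_k)$. Otherwise, $e_k^*/e_k\ge e^{\Omega(n)}$.*

*Proof.* The number $t$ exists because $H(\gamma)$ runs continuously from $0$ to $\log r$. Since $\sigma_1^*<1$, the common part is constant, and so $I(X;Y)>H(W)=0$. If (20) holds, then $Q^*$ is $t$-balanced and $R(t)=R$. Theorem 6 and Proposition 1 give the first assertion.

Suppose that (20) fails, and let $R(s)=R$. We will find modes at a smaller rate that are almost orthogonal to the classical features. For a balanced reference $Q$, put

$$\boldsymbol\Omega_Q\triangleq\sum_iw_i\phi_i\phi_i^{\mathrm T},\qquad\boldsymbol\Gamma\triangleq\sum_i\gamma_i\phi_i^*\phi_i^{*\mathrm T}.$$

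Both have trace one and are positive definite on the range of $\mathbf T=\mathbf D(P_Y)^{-1/2}\mathbf P$. We regard them as operators on that range.

First, $\boldsymbol\Omega_Q\ne\boldsymbol\Gamma$ for every $s$-balanced $Q$. Otherwise $\phi_0^*=\sqrt{P_Y}=\mathbf T\mathbf 1$ would be an eigenvector of $\mathbf B_Q\mathbf B_Q^{\mathrm T}$. But

$$\mathbf B_Q\mathbf B_Q^{\mathrm T}\sqrt{P_Y}=\mathbf T\,(P_X/Q_X),$$

and $\mathbf T$ is injective. This would force $Q_X=P_X$ and $w=\gamma$, so that (9) would imply (20).

Klein's inequality states that distinct positive definite matrices of trace one satisfy $\operatorname{tr}\boldsymbol\Omega(\log\boldsymbol\Omega-\log\boldsymbol\Gamma)>0$. Hence

$$-\operatorname{tr}\boldsymbol\Omega_Q\log\boldsymbol\Gamma>H(w)=R.$$

As $s'\uparrow s$, a subsequence of $s'$-balanced references converges to an $s$-balanced one. By continuity, we can fix $s'<s$, an $s'$-balanced $Q'$, and $\eta>0$ such that

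$$R'\triangleq R(s')\in(0,R),\qquad-\operatorname{tr}\boldsymbol\Omega_{Q'}\log\boldsymbol\Gamma>R+\eta. \tag{21}$$

Let $\boldsymbol\Pi$ project onto the $k$ chosen left singular vectors of the product DTM. These are dominant eigenvectors of $\boldsymbol\Gamma^{\otimes n}$. By the central limit theorem, the sequences satisfying

$$nR+\sqrt n\le-\log\gamma_{\mathbf i}\le n(R+\eta)$$

have $\gamma^{\otimes n}$-probability bounded away from zero. For large $n$ there are therefore more than $k$ of them, so all $k$ dominant eigenvalues are at least $e^{-n(R+\eta)}$.

Let $I_1,\dots,I_n$ be i.i.d. with $\mathbb P(I_1=i)=\phi_i^{*\mathrm T}\boldsymbol\Omega_{Q'}\phi_i^*$. Then (21) and the law of large numbers give

$$\operatorname{tr}\big(\boldsymbol\Omega_{Q'}^{\otimes n}\boldsymbol\Pi\big)\le\mathbb P\Big(-\sum_{j=1}^n\log\gamma_{I_j}\le n(R+\eta)\Big)\longrightarrow0. \tag{22}$$

Set $\mathbf A=(\mathbf I-\boldsymbol\Pi)\mathbf T^{\otimes n}$, so that $e_k^*=\|\mathbf A\|_{\infty\to2}$. By (6), some distribution $\mu$ on $\mathcal X^n$ satisfies $\|\mathbf Ah\|_2^2\le2(e_k^*)^2\|h\|_\mu^2$ for all $h$. Apply this to the product modes of $Q'$, marked with primes, and average with their weights. Using (9) and $\mathbf T^{\otimes n}f'_{\mathbf i}=\sigma'_{\mathbf i}\phi'_{\mathbf i}$, we get

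$$2(e_k^*)^2\ge\sum_{\mathbf i}w'_{\mathbf i}\,(\sigma'_{\mathbf i})^2\big(1-\|\boldsymbol\Pi\phi'_{\mathbf i}\|_2^2\big).$$

By (16) and the central limit theorem, the modes with $\sigma'_{\mathbf i}\ge e^{-nE(R')}$ have total weight tending to $1/2$. Together with (22), this yields

$$2(e_k^*)^2\ge\big(\tfrac12-o(1)\big)e^{-2nE(R')}.$$

Finally, $E(R')<E(R)$, while $e_k=O(e^{-nE(R)})$ by Theorem 6. ∎

**Corollary 8 (Binary Inputs).** *Let $X$ be binary and $0<\sigma_1^*<1$. For every $0<R<\log2$, the classical features are optimal up to a constant factor if $X$ is uniform, and are exponentially suboptimal otherwise.*

*Proof.* Condition (20) reduces to $(f_1^*)^2\equiv1$. Since $f_1^*$ has mean zero and variance one, this holds exactly when $X$ is uniform. ∎

The marginals thus always give the best Hilbert spaces for the trivial mode, but the best choice for further modes depends on how many are kept. We have not determined the limiting constants in Theorem 6, or an analogue of Theorem 7 for the cut norm. It would also be useful to know how many samples are needed to learn a balanced reference, since it depends on the joint distribution and cannot in general be computed from unlabeled data.
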